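# The Synergy of Simultaneous Safe Screening Has Doubly Logarithmic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

In a doubly sparse model, screening features strengthens the safe tests for samples, and conversely. Even for a fixed primal–dual pair, this synergy can set off a cascade through the whole data set. We ask whether the distant data in such a cascade are really needed, and show that they are not. Join a feature to a sample when their entry in the data matrix is nonzero. Every conclusion of the cascade can be certified from the duality gap and the data within distance $\lceil\log_2\log_2(4/a)\rceil+1$, where $a$ is the smallest nonzero normalized entry, capped at one. Nothing is lost in the safe radius, and the distance is optimal up to an additive constant. At distance one we obtain a closed-form rule that discards single entries of the matrix. We also study rules that cannot use the indices of features and samples, a class that includes full-batch first-order methods. For $N$ features and samples with polynomially related entries, their optimal number of rounds is $\Theta(\log N/\log\log N)$, and it is attained with linear total work.

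**Keywords:** Sparse learning, Safe screening, Support vector machines, Duality gap, Locality

## 1 Introduction

Sparse models depend on only a few of the features or samples on which they are trained. *Safe screening* identifies some of the others before training ends, with no risk of changing the solution. It was introduced for features in [1] and for samples in [2]. A standard approach encloses the optimum in a sphere whose radius is determined by the duality gap [3].

Shibagaki, Karasuyama, Hatano and Takeuchi [4] studied models that are sparse in both ways and found a *synergy* between the two kinds of screening. A screened sample no longer counts in the column norms used to test features, and a screened feature no longer counts in the row norms. They therefore alternate the two tests. The method SIFS [5] uses the same alternation with different spheres. Smaller spheres are constructed in [6], and the duality between the two reductions is formalized in [7]. We know of no published bound on the length of the alternation beyond the trivial one, which is linear in the smaller dimension of the data matrix.

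That bound can be attained, so the verdict on a feature may rest on a chain of deductions passing through a constant fraction of the data. In this paper we ask *how far any safe rule must look in order to reach the same verdicts*.

Our main result is that a doubly logarithmic distance is necessary and sufficient. To test a feature, one may ignore all rows and columns farther than $T$ from it and run the alternation on what is left. The ignored data may contain active features and samples, so intermediate deductions of this run can be false. Its verdict on the central feature is nevertheless correct if the margin of that feature is at least $4\cdot2^{-2^T}$ times the safe radius. The same holds for samples. Known locality results for convex optimization [8, 9] bound the effect of distant data by a single exponential whose rate depends on the conditioning. Here the decay is doubly exponential, its constants are absolute, and the conclusion is exact.

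Two further results concern computation. The case $T=1$ yields a one-pass rule, which we call *safe entry screening*. For general margins, we give a rule with linear total work that recovers the whole cascade in sublogarithmically many rounds. This number of rounds is optimal among rules that do not use indices.

### 1.1 Notation and outline

We write $\|\cdot\|$ for the Euclidean norm and $[t]_+=\max\{t,0\}$. For a vector $e$, a matrix $S$ and an index set $A$, the restrictions of $e$ and of row $v$ of $S$ to $A$ are $e_A$ and $S_{v,A}$.

§2 sets up the problem. §3 presents safe entry screening, §4 the main result, and §5 the linear-work rule. §6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem formulation

Let $X\in\mathbb R^{n\times d}$ be a nonzero data matrix with rows $x_i^\top$ and labels $y_i$. As in [4], the primal and dual objectives are
$$
P(w)=\lambda\Big(\|w\|_1+\tfrac12\|w\|^2\Big)+\frac1n\sum_i\ell_i(x_i^\top w),
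$$
$$
D(\alpha)=-\frac\lambda2\sum_j\Big[\frac{|X_{:j}^\top\alpha|}{\lambda n}-1\Big]_+^2-\frac1n\sum_i\ell_i^*(-\alpha_i).
$$
Here $\lambda>0$, and $\ell_i$ is one of two losses with smoothing parameter $\gamma>0$:

- the smoothed hinge loss, with $\ell_i^*(-\alpha)=\frac\gamma2\alpha^2-y_i\alpha$ for $y_i\alpha\in[0,1]$;
- the smoothed $\varepsilon$-insensitive loss, with $\ell_i^*(-\alpha)=\frac\gamma2\alpha^2-y_i\alpha+\varepsilon|\alpha|$ for $|\alpha|\le1$.

Both conjugates are $+\infty$ elsewhere. A feature is *non-active* if $w_j^*=0$, and a sample is non-active if $\alpha_i^*\in\{0,\pm1\}$.

We treat features and samples alike. They form a set $V$ of $N=n+d$ *vertices*, where sample $i$ and feature $j$ are adjacent if $X_{ij}\ne0$. Define
$$
z_j=\sqrt\lambda\,w_j,\qquad z_i=\sqrt{\gamma/n}\,\alpha_i,\qquad S_{ji}=-S_{ij}=\frac{X_{ij}}{\sqrt{\lambda\gamma n}},
$$
and set all other entries of the skew-symmetric matrix $S$ to zero. The functions
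$$
f_j(t)=\sqrt\lambda\,|t|+\tfrac12t^2,\qquad f_i(t)=\tfrac1n\,\ell_i^*\big(-t\sqrt{n/\gamma}\big)
$$
are 1-strongly convex. Substitution gives
$$
P(w)-D(\alpha)=\sum_{v\in V}\big(f_v(z_v)+f_v^*((Sz)_v)\big). \tag{1}
$$
The optimum $z^*$ has gap zero and is characterized by $(Sz^*)_v\in\partial f_v(z_v^*)$ for all $v$.

### 2.2 Simultaneous safe screening

Fix a feasible pair $(\hat w,\hat\alpha)$ with coordinates $\hat z$ and duality gap $G>0$. Put $r=\sqrt{2G}$ and $\hat s=S\hat z$. The vector $\hat s$ is a by-product of computing $G$.

We call $v$ *resting* if its current value is a non-active one ($\hat w_j=0$ or $\hat\alpha_i\in\{0,\pm1\}$) and $\hat s_v\in\partial f_v(\hat z_v)$. Let $R$ be the set of resting vertices. The *margin* $\mu_v$ of $v\in R$ is the distance from $\hat s_v$ to the complement of the interval $\partial f_v(\hat z_v)$. For $v\notin R$ we set $\mu_v=0$. To *screen* a resting vertex is to assert that $z_v^*=\hat z_v$. A rule is *safe* if its assertions are true for every instance and every feasible pair.

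The *alternation* starts from $E_0=\emptyset$. Step $t$ treats the samples if $t$ is odd and the features if $t$ is even. It forms $E_t$ by adding to $E_{t-1}$ every resting vertex of that kind with
$$
r\,\|S_{v,V\setminus E_{t-1}}\|\le\mu_v. \tag{2}
$$
Let $E$ be the limit of these sets.

This is exactly the procedure of [4, Theorems 2 and 3] when the variables it screens already have their optimal values in $\hat z$. That happens, for example, when the solver has found the non-active variables and it remains to certify them. Otherwise the procedure of [4] also overwrites variables, which moves the spheres and shrinks them. We hold the pair fixed and leave such variables in place. Our safety statements hold for all feasible pairs, and our comparisons are with $E$.

Let $\tau(v)$ be the step at which $v$ is added, with $\tau(v)=\infty$ outside $E$. For $v\in E$, let $\mathrm{In}(v)$ be the set of neighbors $u$ with $\tau(u)<\tau(v)$, and let $\mathrm{Out}(v)$ be the set of its other neighbors. Then
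$$
r\,\|S_{v,\mathrm{Out}(v)}\|\le\mu_v,\qquad\text{and}\qquad u\in\mathrm{In}(v)\ \Rightarrow\ v\in\mathrm{Out}(u). \tag{3}
$$

### 2.3 Two bounds on the error

Write $e=z^*-\hat z$, and let $m(A)=\sum_{u\in A}\mu_u|e_u|$ be the margin-weighted error on $A\subseteq V$.

**Lemma 1.** *The error satisfies*
$$
\|e\|^2+\|e_R\|^2+2m(V)\le r^2. \tag{4}
$$
*Moreover, every $v\in R$ satisfies*
$$
e_v^2+\mu_v|e_v|\le e_v(Se)_v,\qquad\text{and hence}\qquad |e_v|\le\big[|(Se)_v|-\mu_v\big]_+. \tag{5}
$$

The proof is in Appendix A.1. Test (2) uses only the consequence $\|e\|\le r$ of (4). The second quadratic term comes from applying the refined Fenchel–Young inequality twice, as in [6]. The linear term is the one behind reduced-cost fixing in integer programming [10], and a related term is used in [11] to shrink a safe radius. We will often use (4) in the form
$$
\|e\|\le\sqrt{r^2-2m(V)}\le r-m(V)/r. \tag{6}
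$$

## 3 Safe screening of entries

By (6), an error at a vertex with a large margin leaves less room for errors elsewhere. Such a vertex can therefore be discounted in the tests of its neighbors before it has been screened itself.

**Theorem 2.** *Let $\bar S_{vu}=\big[\,|S_{vu}|-\mu_v\mu_u/r^2\,\big]_+$. For every resting vertex $v$,*
$$
r\,\|\bar S_{v,V}\|\le\mu_v\quad\Rightarrow\quad z_v^*=\hat z_v.
$$
*Every $v\in E$ with $\mu_v\ge r$ passes this test, however late the alternation reaches it.*

The proof is in Appendix A.2. In the original units, put $\nu_i=\sqrt{\gamma n}\,\mu_i$ and $\nu_j=n\sqrt\lambda\,\mu_j$. For a resting feature, $\nu_j=\lambda n-|X_{:j}^\top\hat\alpha|$. The rule is then ordinary individual screening, with the row and column norms taken from the matrix
$$
\Big[\,|X_{ij}|-\frac{\nu_i\nu_j}{2nG}\,\Big]_+ .
$$
In particular, an entry can be ignored once $\nu_i\nu_j\ge2nG|X_{ij}|$.

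As an example, take a path with normalized entries $\pm1$ and all margins equal to $r$. The alternation removes only the ends of the path in each step, so it needs $\Omega(N)$ steps. On a cycle with the same entries and margins it removes nothing. Theorem 2 screens both in one pass. Appendix A.4 realizes these examples as regression problems.

## 4 The range of the synergy effect

Let $B_T(v)$ be the set of vertices within distance $T$ of $v$. A rule has *range* $T$ if its decision on $v$ depends only on the following:

- the numbers $n,d,\lambda,\gamma,\varepsilon$ and $G$;
- for each $u\in B_T(v)$, its index, its row or column of $X$, its label, $\hat z_u$ and $\hat s_u$.

This is the information available after $T$ rounds of communication between neighbors in the model of Linial [12]. Individual screening has range 0, and entry screening has range 1.

The *alternation truncated to $B_T(v)$* is procedure (2) with $V$ replaced by $B_T(v)$. It keeps the radius and the margins of the full problem. Thus it treats all distant vertices as already screened, whether or not they are non-active. The next theorem shows that the resulting mistakes do not reach the center.

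**Theorem 3.** *Let $T\ge1$ and $\theta_T=4\cdot2^{-2^T}$.*

*(i) If the alternation truncated to $B_T(v)$ adds $v$, and $\mu_v\ge\theta_T\,r$, then $z_v^*=\hat z_v$.*

*(ii) If $v\in E$, then the alternation truncated to $B_T(v)$ adds $v$.*

The first thresholds are $\theta_1=1$, $\theta_2=1/4$, $\theta_3=1/64$ and $\theta_4=1/16384$. The proof in Appendix A.3 shows that the margin-weighted error, suitably normalized, is squared with each step toward $v$.

The condition on the margin can be removed. Define
$$
a=\min\Big\{1,\ \min_{X_{ij}\ne0}\frac{|X_{ij}|}{\sqrt{\lambda\gamma n}}\Big\},\qquad T_a=\big\lceil\log_2\log_2(4/a)\big\rceil .
$$

**Corollary 4.** *There is a safe polynomial-time rule of range $T_a+1$ that screens every vertex of $E$.*

For instance, range 7 suffices whenever $a\ge2^{-62}$. No safe rule can do substantially better, even with unlimited computation.

**Theorem 5.** *For every $T\ge0$ there are a regression instance, a feasible pair and a feature $v\in E$ such that no safe rule of range $T$ screens $v$, while $\mu_v\ge\theta_{T+4}\,r$ and $T_a\le T+3$.*

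The proof is in Appendix A.5. On this instance, range $T+1$ is necessary, and Theorem 3 and Corollary 4 use range at most $T+4$. Both are therefore optimal up to an additive 3.

## 5 Simultaneous screening with linear work

The rule of §4 examines a separate neighborhood for each vertex, which is costly when neighborhoods are large. We now consider rules that work on the whole matrix at once.

A rule is *symmetric* if it has the following form. Each vertex starts in a state determined by its kind, its label, $\hat z_v$, $\hat s_v$ and constants common to all vertices. In each round, the new state of $v$ is an arbitrary function of three things:

- its old state;
- the multiset of pairs $(S_{vu},\text{ state of }u)$ over its neighbors $u$;
- the multiset of all states.

The final state determines the decision. Matrix–vector products, restricted norms, inner products and quantiles all take $O(1)$ rounds. The class thus contains the alternation, and it allows iterations of full-batch first-order solvers between tests.

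Let $\Delta=\|X\|_F^2/\min_{X_{ij}\ne0}X_{ij}^2$. For binary data, $\Delta$ is the number $\mathrm{nnz}(X)$ of nonzero entries. Fix an integer $C\ge2$, and put $K=\lfloor\log_C\Delta\rfloor+2$ and $M=(C+1)^3$. Our rule has three phases.

1. **Remove tentatively.** Start from $U=V$. In each of $K$ rounds, remove from $U$ all resting $v$ with $r^2\|S_{v,U}\|^2\le(C+1)\mu_v^2$. Let $H_0$ be the set of removed vertices.
2. **Put back.** For $t=1,\dots,M$, let $H_t=\{v\in H_{t-1}:\ r\|S_{v,V\setminus H_{t-1}}\|\le\mu_v\}$. Set $\omega_u=1/(C+1)$ for $u\in H_M$, and $\omega_u=1$ otherwise.
3. **Screen.** Start again from $U=V$. In each of $K$ rounds, screen and remove from $U$ all resting $v$ with $r^2\sum_{u\in U}\omega_uS_{vu}^2\le\mu_v^2$.

The first two phases make no assertions. They only produce the weights for the third.

**Theorem 6.** *This symmetric rule is safe and screens every vertex of $E$. It uses $2K+M$ rounds, and its tests take $O(\mathrm{nnz}(X)+N)$ arithmetic operations in total. For $\Delta\ge16$ and $C=\lceil(\log_2\Delta)^{1/4}\rceil$, the number of rounds is $O(\log\Delta/\log\log\Delta)$.*

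Removing vertices with a relaxed threshold is a known way to speed up the peeling of a graph [13, 14], and our count of the rounds follows that idea. A relaxed threshold is unsafe here. The main point of the proof in Appendix A.6 is that the second phase restores safety without losing any vertex of $E$.

**Theorem 7.** *For every $T\ge2$ there are a regression instance with $N,\Delta\le2^{O(T\log T)}$, a feasible pair, and a vertex of $E$ that no safe symmetric rule screens in $T$ rounds.*

The proof is in Appendix A.7. Hence the worst-case number of rounds for symmetric rules is $\Theta(\log\Delta/\log\log\Delta)$. When the nonzero entries are within a polynomial factor in $N$ of each other, this is $\Theta(\log N/\log\log N)$.

## 6 Conclusions

For a fixed primal–dual pair, the alternation can take linearly many steps. Its conclusions can be reached in $\Theta(\log\Delta/\log\log\Delta)$ symmetric rounds, and they follow from the data within distance $\log_2\log_2(4/a)+O(1)$. Both bounds are tight.

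Our comparisons do not cover the additional gain obtained in [4] by overwriting variables. The lower bounds are proved for regression, and the bound on the range is informative mainly for sparse matrices. We have not evaluated the rules experimentally.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Let $s^*=Sz^*$ and $\Phi_v(t,s)=f_v(t)+f_v^*(s)-ts\ge0$. Skew-symmetry gives $\hat z^\top s^*+z^{*\top}\hat s=0$. Adding (1) at $\hat z$ and at $z^*$ therefore yields
$$
G=\sum_v\Phi_v(\hat z_v,s_v^*)+\sum_v\Phi_v(z_v^*,\hat s_v).
$$
Since $s_v^*\in\partial f_v(z_v^*)$, strong convexity gives
$$
\Phi_v(\hat z_v,s_v^*)=f_v(\hat z_v)-f_v(z_v^*)+s_v^*e_v\ge e_v^2/2 .
$$
For $v\in R$, both $\hat s_v$ and $g_v=\hat s_v+\mu_v\operatorname{sign}(e_v)$ belong to $\partial f_v(\hat z_v)$. Hence
$$
\Phi_v(z_v^*,\hat s_v)=f_v(z_v^*)-f_v(\hat z_v)-\hat s_ve_v\ge\mu_v|e_v|+e_v^2/2 .
$$
The remaining terms are nonnegative, which proves (4).

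Strong monotonicity of $\partial f_v$ gives $(s_v^*-g_v)e_v\ge e_v^2$. This is the first inequality in (5). The second follows on dividing by $|e_v|$ when $e_v\ne0$. ∎

### A.2 Proof of Theorem 2

We have $|S_{vu}|\le\bar S_{vu}+\mu_v\mu_u/r^2$. If $v$ passes the test, then Cauchy–Schwarz and (6) give
$$
|(Se)_v|\le\frac{\mu_v}{r}\|e\|+\frac{\mu_v}{r^2}\,m(V)\le\mu_v .
$$
By (5), $e_v=0$.

Now let $v\in E$ with $\mu_v\ge r$. For $u\in\mathrm{In}(v)$, property (3) gives $\mu_u\ge r|S_{vu}|$, so $\bar S_{vu}=0$. Therefore $r\|\bar S_{v,V}\|\le r\|S_{v,\mathrm{Out}(v)}\|\le\mu_v$. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

Denote the center by $v_0$ and write $B_t=B_t(v_0)$. Let $F_t$ be the sets produced by the truncated alternation, and let $F$ be their limit.

*Part (ii).* If $E_{t-1}\cap B_T\subseteq F_{t-1}$, then $B_T\setminus F_{t-1}\subseteq V\setminus E_{t-1}$. So every vertex of $B_T$ that passes (2) in step $t$ also passes the truncated test. By induction, $E\cap B_T\subseteq F$.

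*Part (i).* In this part, $\mathrm{In}$ and $\mathrm{Out}$ refer to the truncated run. They are subsets of $B_T$, and (3) holds for all vertices of $F$. Put
$$
m=m(V),\qquad \sigma=m/r^2,\qquad m_t=m(F\cap B_t).
$$
If $m=0$, then $e_{v_0}=0$ because $\mu_{v_0}>0$. So assume $m>0$.

Let $1\le t\le T$ and $v\in F\cap B_{t-1}$. Every neighbor of $v$ in the full graph lies in $B_t$, and hence in $\mathrm{In}(v)$ or $\mathrm{Out}(v)$. Define
$$
p_v=\sum_{u\in\mathrm{In}(v)}|S_{vu}|\,|e_u| .
$$
By (3) and (6),
$$
|(Se)_v|\le p_v+\|S_{v,\mathrm{Out}(v)}\|\,\|e\|\le p_v+(1-\sigma)\mu_v .
$$
So (5) gives
$$
|e_v|\le[\,p_v-\sigma\mu_v\,]_+. \tag{7}
$$

The vector $(p_v)_{v\in F\cap B_{t-1}}$ is a sum of contributions from vertices $u\in F\cap B_t$. The contribution of $u$ is supported on $\mathrm{Out}(u)$, so its norm is at most $|e_u|\mu_u/r$ by (3). The triangle inequality gives
$$
\sum_{v\in F\cap B_{t-1}}p_v^2\le m_t^2/r^2. \tag{8}
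$$

For all $\mu,p\ge0$ we have $\mu[p-\sigma\mu]_+\le p^2/(4\sigma)$. Multiply (7) by $\mu_v$, sum over $v\in F\cap B_{t-1}$, and apply (8). The result is
$$
m_{t-1}\le\frac{m_t^2}{4\sigma r^2}=\frac{m_t^2}{4m},\qquad\text{that is,}\qquad \frac{m_{t-1}}{4m}\le\Big(\frac{m_t}{4m}\Big)^2 .
$$
Since $m_T/(4m)\le1/4$, applying this $T-1$ times gives $m_1\le4m\cdot4^{-2^{T-1}}=\theta_Tm$. Now (8) with $t=1$ yields
$$
p_{v_0}\le m_1/r\le\sigma\theta_Tr\le\sigma\mu_{v_0}.
$$
By (7), $e_{v_0}=0$. ∎

*Proof of Corollary 4.* Apply the test of Theorem 3 with $T=T_a$ to every vertex. Then screen every resting vertex all of whose neighbors have been screened. The second stage is safe by (5), and the combined rule has range $T_a+1$.

Since $\theta_{T_a}\le a$, the first stage screens all $v\in E$ with $\mu_v\ge ar$. If $v\in E$ has $\mu_v<ar$, then $\mathrm{Out}(v)=\emptyset$ by (3). Each neighbor $u$ of $v$ then lies in $E$ and has $v\in\mathrm{Out}(u)$, so $\mu_u\ge ar$. Hence the second stage screens $v$. ∎

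### A.4 Construction of regression instances

A *network* consists of a set of features and samples, a skew-symmetric matrix $S$ supported on feature–sample pairs, and a vector $b$ with $\|[b]_+\|=1$. The system
$$
\zeta=[\,b+S\zeta\,]_+ \tag{9}
$$
is a linear complementarity problem with the positive definite matrix $I-S$, so it has a unique solution [15, Theorem 3.1.6]. From $\|\zeta\|^2=\zeta^\top(b+S\zeta)=b^\top\zeta$ we get $\|\zeta\|\le1$.

We turn a network into a regression instance using a parameter $\delta\in(0,1]$. Put $X_{ij}=S_{ji}$ and $y_i=1+\delta b_i$. Give each feature $j$ one additional *anchor* sample, with label 10 and the single nonzero entry $1+\delta b_j$ in column $j$. Take $\gamma=\varepsilon=1$ and $\lambda=1/n$, so that the normalized entries equal the entries of $X$. Finally let $\hat w=0$, and let $\hat\alpha$ be 1 on the anchors and 0 elsewhere.

**Lemma 8.** *For all sufficiently small $\delta$, the following hold.*

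*(i) Every network vertex has $z_v^*=r\zeta_v$, and it is active exactly when $\zeta_v>0$.*

*(ii) A network vertex is resting exactly when $b_v\le0$, and then $\mu_v=r|b_v|$.*

*(iii) The anchors have entries in $[1/2,3/2]$ and margins at least $8r$. In particular, the alternation adds them in its first step.*

*Proof.* Take $\delta$ so small that $\delta|b_v|\le1/2$ and $\delta|(b+S\zeta)_v|\le1/2$ for all $v$. Let $\phi(t)=\operatorname{sign}(t)[|t|-1]_+$. The optimality conditions say that $w_j=\phi(X_{:j}^\top\alpha)$, and that $\alpha_i$ is $\phi(y_i-x_i^\top w)$ clipped to $[-1,1]$.

Give each network vertex the value $\delta\zeta_v$ and each anchor the value 1. At a network vertex the argument of $\phi$ is $1+\delta(b+S\zeta)_v$, so $\phi$ returns $\delta\zeta_v\le1/2$. At an anchor the argument exceeds 2. This point is therefore optimal.

At the pair $(\hat w,\hat\alpha)$, the argument of $\phi$ is $1+\delta b_v$ at a network vertex and 10 at an anchor. So a network vertex is resting exactly when $b_v\le0$, with margin $\delta|b_v|/\sqrt n$. An anchor is resting with margin $8/\sqrt n$. The gap is
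$$
G=\sum_v\Phi_v(\hat z_v,\hat s_v)=\frac{\delta^2\|[b]_+\|^2}{2n},
$$
so $r=\delta/\sqrt n$. All three claims follow. ∎

In these instances every non-active variable has its optimal value in $\hat z$. Thus $E$ is exactly the limit of the procedure of [4].

For the examples in §3, take a path or an even cycle with entries $\pm1$ and $b_v=-1$, and add an isolated vertex with $b_v=1$. Once the anchors are gone, a vertex of the path or cycle passes (2) exactly when at most one of its neighbors remains. On the other hand, its row of $\bar S$ is zero from the start.

### A.5 Proof of Theorem 5

Let $L=T+2$ and $c_t=2\cdot8^{-2^t}$, so that $c_0=1/4$ and $c_t=c_{t-1}^2/2$. Take vertices $0,\dots,L$ of alternating kinds, with $L$ a feature. Put $b_0=1$ and $b_t=-c_t$ for $t\ge1$.

The first network is the path with $S_{t+1,t}=c_t$ for $0\le t<L$. The second is obtained from it by deleting the edge $\{0,1\}$. Apply Lemma 8 to both with the same $\delta$.

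In the first network we claim that $\zeta_t\ge2c_t$ for all $t$. Since $\|\zeta\|\le1$, system (9) gives $\zeta_0\ge1-c_0\ge2c_0$. Inductively,
$$
\zeta_t\ge c_{t-1}\zeta_{t-1}-2c_t\ge2c_{t-1}^2-2c_t=2c_t .
$$
Thus feature $L$ is active in the first instance.

In the second instance, vertex 1 has margin $rc_1$, and its only network entry has size $c_1$. The alternation adds it, and then adds $2,\dots,L$ in turn. So $L\in E$.

The two instances have the same parameters, labels, $G$, $\hat z$ and $\hat s$. They differ only in the entry joining vertices 0 and 1, and neither vertex lies in $B_T(L)$. A rule of range $T$ therefore decides on $L$ in the same way in both. If it is safe, it does not screen $L$ in the second instance.

In that instance, $\mu_L/r=c_L=2\cdot2^{-12\cdot2^T}\ge\theta_{T+4}$. Also $a=c_{L-1}$, so $\log_2(4/a)=1+6\cdot2^T\le2^{T+3}$. ∎

### A.6 Proof of Theorem 6

*A peeling bound.* For $U\subseteq V$ and $v\in E\cap U$, put
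$$
I_U(v)=\|S_{v,\mathrm{In}(v)\cap U}\|^2,\qquad O_U(v)=\|S_{v,\mathrm{Out}(v)\cap E\cap U}\|^2 .
$$
Call $v$ *light* if $I_U(v)\le C\,O_U(v)$. We claim that any process that removes at least the light vertices in each round removes all of $E$ within $K$ rounds.

Let $W(U)$ be the sum of $S_{uv}^2$ over the edges inside $E\cap U$. It equals both $\sum_{v\in E\cap U}I_U(v)$ and $\sum_{v\in E\cap U}O_U(v)$. If $U'$ is the set left after a round, then
$$
W(U')\le\sum_{v\in E\cap U'}O_U(v)\le\frac1C\sum_{v\in E\cap U'}I_U(v)\le\frac{W(U)}C .
$$
Since $C^{K-1}>\Delta$, after $K-1$ rounds $W$ is smaller than the squared entry of any edge, and so it is zero. All remaining vertices of $E$ are then light. This proves the claim.

*The rule screens $E$.* By (3), a light vertex satisfies
$$
\|S_{v,U}\|^2\le I_U(v)+\|S_{v,\mathrm{Out}(v)}\|^2\le(C+1)\mu_v^2/r^2 .
$$
So the first phase removes light vertices, and $E\subseteq H_0$.

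If $E\subseteq H_{t-1}$ and $v\in E$, then all neighbors of $v$ outside $H_{t-1}$ lie in $\mathrm{Out}(v)$, so $v\in H_t$. Hence $E\subseteq H_M$. In the third phase, a light vertex therefore satisfies
$$
\sum_{u\in U}\omega_uS_{vu}^2\le\|S_{v,V\setminus E}\|^2+\frac{I_U(v)+O_U(v)}{C+1}\le\|S_{v,V\setminus E}\|^2+O_U(v)\le\frac{\mu_v^2}{r^2}.
$$
By the peeling bound, all of $E$ is screened.

*The rule is safe.* It suffices to prove
$$
\sum_ue_u^2/\omega_u=\|e\|^2+C\|e_{H_M}\|^2\le r^2. \tag{10}
$$
Indeed, suppose inductively that $e$ vanishes outside $U$. By Cauchy–Schwarz and (10), a vertex that passes the test of the third phase has $|(Se)_v|\le\mu_v$. Then $e_v=0$ by (5).

To prove (10), assign each edge inside $H_0$ to an endpoint that the first phase removed no later than the other. The entries assigned to $v$ have norm at most $\sqrt{C+1}\,\mu_v/r$. For disjoint $A,A'\subseteq H_0$, Cauchy–Schwarz then gives
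$$
\sum_{v\in A,\,u\in A'}|S_{vu}|\,|e_v|\,|e_u|\le\frac{\sqrt{C+1}}r\Big(m(A)\|e_{A'}\|+m(A')\|e_A\|\Big). \tag{11}
$$

Let $\xi=\|e_R\|^2+2m(V)$. By (4), $\xi\le r^2-\|e\|^2$. The $M$ sets $H_{t-1}\setminus H_t$ are disjoint subsets of $R$. So for some $t$, the set $A'=H_{t-1}\setminus H_t$ satisfies $\|e_{A'}\|^2+2m(A')\le\xi/M$.

Put $A=H_t$, and sum the first inequality of (5) over $A$. The terms with both indices in $A$ cancel by skew-symmetry, which leaves
$$
\|e_A\|^2+m(A)\le\sum_{v\in A,\,u\notin H_{t-1}}e_vS_{vu}e_u+\sum_{v\in A,\,u\in A'}e_vS_{vu}e_u .
$$
By the definition of $H_t$ and $\|e\|\le r$, the first sum is at most $m(A)$. We bound the second by (11), using $m(A)\le\xi/2$ and $\|e_A\|\le\sqrt\xi\le r$:
$$
\|e_A\|^2\le\frac{\sqrt{C+1}}r\Big(\frac\xi2\sqrt{\frac\xi M}+\frac\xi{2M}\sqrt\xi\Big)\le\xi\sqrt{\frac{C+1}M}=\frac\xi{C+1}.
$$
Since $H_M\subseteq A$, we obtain $C\|e_{H_M}\|^2\le\xi\le r^2-\|e\|^2$. This is (10).

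*Cost.* In each phase, every vertex stores the sum of squares that appears in its test. It updates this sum, and repeats the test, only when a neighbor changes status. Each vertex changes status at most once per phase, so the work is $O(\mathrm{nnz}(X)+N)$. For the stated $C$, we have $K=O(\log\Delta/\log\log\Delta)$ and $M=O((\log\Delta)^{3/4})$. ∎

### A.7 Proof of Theorem 7

We build a network with an active vertex and a vertex of $E$ that cannot be told apart in $T$ rounds. The last step is the covering argument of Angluin [16]. Let
$$
L=T+1,\qquad q=16L^4,\qquad \eta=L/q .
$$

*The first component* has layers $0,\dots,L$ of alternating kinds, with $q$ vertices each. Put $S_{vu}=\eta$ whenever $u$ is in layer $t$ and $v$ is in layer $t+1$. Let $b_v=1/\sqrt q=4L\eta$ in layer 0, and $b_v=-\eta$ in all other layers.

By uniqueness, the solution of (9) takes a common value $\zeta_t$ on layer $t$. With $\zeta_{L+1}=0$, it satisfies
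$$
\zeta_0\ge4L\eta-L\zeta_1,\qquad \zeta_t\ge L\zeta_{t-1}-L\zeta_{t+1}-\eta\quad(1\le t\le L).
$$
Let $Y_t=\eta+\max\{\zeta_t,\zeta_{t+1}\}$. The second inequality gives $Y_{t-1}\le(1+1/L)Y_t$. If $\zeta_L=0$, then $Y_L=\eta$, and so $Y_0<3\eta$. This gives
$$
\zeta_0+L\zeta_1<2(L+1)\eta\le4L\eta,
$$
which contradicts the first inequality. Hence every vertex of layer $L$ is active. Fix one such vertex $u_0$.

*The second component* is the tree of non-backtracking walks of length at most $T$ that start at $u_0$. A walk is adjacent to its one-step extensions. It inherits its kind and its value of $b$ from its last vertex, which we call its *image*. Each tree edge inherits the entries of $S$ between the images of its ends.

No such walk reaches layer 0, so $b=-\eta$ on the tree. The two components together have $\|[b]_+\|=1$, and we apply Lemma 8 to their union.

A tree vertex has margin $r\eta$. It passes (2) once its anchor, if any, and its children have been added. Working upward from the leaves shows that the root belongs to $E$.

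Now run a symmetric rule. We claim that a tree vertex of depth $k$ has the same state as its image after $t\le T-k$ rounds, and that their anchors also agree. This holds for $t=0$ by construction. For $k<T$, the neighbors of a tree vertex correspond bijectively to those of its image, with equal entries. The multiset of all states is common to all vertices. The claim follows by induction on $t$.

After $T$ rounds the root therefore has the same state as the active vertex $u_0$, so a safe rule cannot screen it.

Finally, the tree has at most $(2q)^{T+1}$ vertices, and all nonzero entries have size between $\eta=1/(16L^3)$ and $3/2$. Hence $N,\Delta\le2^{O(T\log T)}$, and the entries are within a factor $O(N)$ of each other. ∎
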